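\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assum}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\hh}{\mathfrak{h}}
\newcommand{\LL}{L_2(\Gamma\times\Gamma)}

\title{\bf Rank-optimal covariance approximation and smoothness criteria for non-stationary Gaussian fields on metric graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inference for generalized Whittle--Mat\'ern fields on a compact metric graph relies on finite element approximations of the covariance function. For smoothness $\alpha$ and mesh size $h$, the known $L_2$ rates lie below $\min\{2\alpha-1/2,2\}$, with constants that depend on the graph. We build the finite element space from exact local solutions of the differential equation. For every $\alpha>1/2$ and all coefficients that are bounded above and away from zero, a rational approximation with $O(\log^2h)$ terms then gives an error of order $h^{2\alpha-1/2}$ in $L_2$ and $h^{2\alpha-1}$ in the supremum norm. The graph enters these bounds only through its total length, and the precision matrices are sparse without mass lumping. On suitable fine meshes, the $L_2$ error is within a constant factor of the best possible for its rank. We also give necessary and sufficient conditions for H\"older smoothness of any non-integer order along edges, away from vertices of degree one. For edgewise smooth coefficients and large enough $\alpha$, we do the same for continuity of even derivatives at vertices.
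\end{abstract}

\section{Introduction}

Measurements taken along roads, rivers or pipes are naturally indexed by a metric graph $\Gamma$, a network in which every point of every edge is a possible location. Following the approach of \citet{LRL}, Gaussian processes on such a domain can be defined as solutions to
\begin{equation}\label{eq:spde}
(\kappa^2-\Delta_\Gamma)^{\alpha/2}(\tau u)=\mathcal W\quad\text{on }\Gamma,
\end{equation}
where $\Delta_\Gamma$ is the Kirchhoff--Laplacian, $\mathcal W$ is Gaussian white noise and $\alpha>1/2$. \citet{BSW} introduced these Whittle--Mat\'ern fields for constant $\kappa$ and $\tau$, and \citet{BRS} let both parameters vary over the graph. The covariance function $\varrho^\alpha$ of $u$ is rarely explicit, so inference rests on an approximation. Ideally, the approximation has
\begin{enumerate}[(i)]
\item an error that decays as fast as the smoothness $\alpha$ permits;
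\item an error bound that does not deteriorate when the graph has short edges or vertices of high degree, or when the coefficients are rough;
\item a representation by Gaussian Markov random fields (GMRFs) with sparse precision matrices.
\end{enumerate}

Existing methods meet these goals in part. \citet{BKKS} analyzed piecewise linear finite elements with mesh size $h$. \citet[Proposition~7]{BRS} combined them with the rational approximation of order $m$ of \citet{BSX}, and proved that for every $\varepsilon>0$,
\begin{equation}\label{eq:old}
\|\varrho^\alpha-\varrho^\alpha_{h,m}\|_{\LL}\le C\bigl(h^{\min\{2\alpha-1/2,\,2\}-\varepsilon}+1_{\alpha\notin\mathbb N}\,h^{-1/2}e^{-2\pi\sqrt{\{\alpha\}m}}\bigr),
\end{equation}
where $\{\alpha\}$ is the fractional part of $\alpha$. The rate stops improving at $\alpha=5/4$, the constant depends on $\Gamma$ and $\kappa$, and $\kappa$ is assumed to be smooth when $\alpha>2$. Sparsity also requires mass lumping, which \eqref{eq:old} does not cover. \citet{ABS} recently proved that lumping preserves the rates below $\min\{2\alpha-1/2,2\}$, and \citet{KMS} observed the same rates for a lumped sampler. Mesh-free methods exist for constant parameters, when $\alpha$ is an integer \citep{Bridge} or the domain is an interval \citep{BMS}.

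In this work, we obtain (i)--(iii) together by adapting the finite element space to $\kappa$. Our main result, Theorem~\ref{thm:rate}, assumes only that $\kappa\ge\kappa_0>0$ and $\tau\ge\tau_0>0$ are bounded, and it treats certain local differential equations as solved exactly. For every $\alpha>1/2$, every mesh and $m\ge\alpha\pi^{-2}\log^2(\kappa_0h)$, it gives
\[
\|\varrho^\alpha-\varrho^\alpha_{h,m}\|_{\LL}\le C_\alpha\tau_0^{-2}|\Gamma|^{1/2}h^{2\alpha-1/2},
\qquad
\sup|\varrho^\alpha-\varrho^\alpha_{h,m}|\le C_\alpha\tau_0^{-2}h^{2\alpha-1}.
\]
Here $|\Gamma|$ is the total length and $C_\alpha$ depends only on $\alpha$. On suitable fine meshes, no kernel of the same rank has an $L_2$ error of smaller order. Changing the space is necessary: for $\alpha>5/4$, no space chosen independently of $\kappa$ attains this rate uniformly over the coefficients.

We also sharpen the regularity theory of \citet{BRS}, which treats derivatives up to order two. Theorem~\ref{thm:edge} characterizes H\"older smoothness of every non-integer order on intervals without vertices of degree one. It shows that roughness in $\tau$ can cancel roughness in $\kappa$, and that this gains at most one derivative. Theorem~\ref{thm:vertex} gives exact vertex conditions of every even order for edgewise smooth coefficients.

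Several of our tools are known. Trial functions that solve the equation locally go back to $L$-splines \citep{SV} and generalized finite elements \citep{BO}. For constant $\kappa$ and integer $\alpha$, our local spaces also appear in \citet{Bridge}. Rank-optimal compression for operators of integer order with rough coefficients on Euclidean domains is developed by \citet{HZ} and \citet{OS}. The use of an extra local function to obtain an orthogonal basis is due to \citet{DGH}, and resolvent integrals were used for fractional powers by \citet{BP}. Our rational function is a classical interpolant of a Markov function, see \citet{BBL}, at the points of \citet{Gan}. To our knowledge, the unsaturated covariance bounds, their uniformity over graphs and coefficients, and the smoothness criteria are new.

Section~\ref{sec:model} defines the model and states the regularity results. Section~\ref{sec:num} presents the approximation and its convergence rates, and Section~\ref{sec:conc} concludes. All proofs are in the appendices.

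\section{Non-stationary fields with bounded coefficients}\label{sec:model}

\subsection{Preliminaries}

Throughout, $\Gamma=(\mathcal V,\mathcal E)$ is connected and has finitely many edges, each identified with an interval $[0,\ell_e]$. Loops and parallel edges are allowed, and $|\Gamma|=\sum_e\ell_e$. The degree of a vertex is the number of edge ends that meet there. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L_2(\Gamma)$. The space $H^1(\Gamma)$ consists of the continuous functions that are $H^1$ on each edge.

For a compact interval $J$ and a non-integer $\gamma>0$, let $C^\gamma(J)$ be the H\"older space $C^{\lfloor\gamma\rfloor,\{\gamma\}}(J)$. For a random field, $u\in C^\gamma(J)$ means that some modification has its sample paths in this space. Smoothness of $\kappa$ is understood up to a change on a null set.

\subsection{The model class}

\begin{assum}\label{ass}
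We have $\alpha>1/2$, and $\kappa,\tau$ are measurable with $0<\kappa_0\le\kappa\le\kappa_1<\infty$ and $0<\tau_0\le\tau\le\tau_1<\infty$ everywhere.
\end{assum}

As in \citet{BRS}, $\tau$ may take different values on the edge ends at a vertex. The form
\[
\hh(f,g)=\int_\Gamma (f'g'+\kappa^2fg),\qquad f,g\in H^1(\Gamma),
\]
defines a self-adjoint operator $L=\kappa^2-\Delta_\Gamma$ with compact inverse \citep{BKKS}. Its domain $D(L)$ consists of the continuous functions that are $H^2$ on each edge and whose outward derivatives sum to zero at each vertex.

Let $(\lambda_j,e_j)$ be the orthonormal eigenpairs of $L$, with $\kappa_0^2\le\lambda_1\le\lambda_2\le\cdots$. We choose $e_1$ strictly positive (Lemma~\ref{lem:ground}). Put $\dot H^r=D(L^{r/2})$ and $\|f\|_r=\|L^{r/2}f\|$, so that $\dot H^1=H^1(\Gamma)$ and $\|f\|_1^2=\hh(f,f)$. With $\xi_j=\mathcal W(e_j)$, define
\[
w_\beta=\sum_j\lambda_j^{-\beta/2}\xi_je_j,\qquad\beta>1/2 .
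\]
The solution to \eqref{eq:spde} is $u=w/\tau$ with $w=w_\alpha$, and
\[
\varrho^\alpha(x,y)=\frac1{\tau(x)\tau(y)}\sum_j\lambda_j^{-\alpha}e_j(x)e_j(y).
\]

\subsection{Regularity along the edges}

\begin{theorem}\label{thm:edge}
Let Assumption~\ref{ass} hold, let $J$ be a compact interval of positive length in an edge, and let $\gamma>0$ be a non-integer. Then $u\in C^\gamma(J)$ if
\begin{enumerate}[(a)]
\item $\alpha>\gamma+1/2$;
\item $\tau/e_1\in C^\gamma(J)$;
\item $\kappa\in C^{\gamma-3}(J)$, in the case $\gamma>3$.
\end{enumerate}
If $J$ contains no vertex of degree one, these conditions are also necessary.
\end{theorem}

Since $e_1''=(\kappa^2-\lambda_1)e_1$, condition (b) reduces to $\tau\in C^\gamma(J)$ if $\gamma<2$ or $\kappa\in C^{\gamma-2}(J)$. Proposition~2 of \citet{BRS} is therefore a special case. In general $\tau$ need not belong to $C^\gamma(J)$, but it must be rough in the same way as $e_1$. This happens automatically for the variance-stationary fields of \citet{BRS}, where $\tau$ is proportional to the standard deviation of $w$.

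\begin{corollary}\label{cor:var}
In the setting of Theorem~\ref{thm:edge}, suppose that $\alpha>\gamma+1/2$ and that $J$ contains no vertex of degree one.
\begin{enumerate}[(i)]
\item If $\tau$ is constant, then $u\in C^\gamma(J)$ if and only if $\gamma<2$ or $\kappa\in C^{\gamma-2}(J)$.
\item If $u$ is variance-stationary, then $u\in C^\gamma(J)$ if and only if $\gamma<3$ or $\kappa\in C^{\gamma-3}(J)$.
\end{enumerate}
\end{corollary}

\subsection{Regularity at the vertices}

Fix a vertex $v$ of degree $d\ge2$, and use the distance from $v$ as the coordinate on each of its edge ends. The $r$th derivatives of a function at $v$ then form a $d$-tuple, and we multiply such tuples componentwise. Call $(a_1,\dots,a_d)$ \emph{$r$-matched} if $a_i=(-1)^ra_{i'}$ whenever $i\ne i'$. For even $r$ this is continuity. For odd $r$ it means $a_1+a_2=0$ if $d=2$, and that all entries vanish if $d\ge3$.

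\begin{theorem}\label{thm:vertex}
Let Assumption~\ref{ass} hold, let $n\ge1$ be an integer, and let $\alpha>2n+1/2$. Suppose that, on each edge end and up to $v$, $g=1/\tau$ has $2n$ continuous derivatives and $q=\kappa^2$ has $2n-2$. Then $u,u'',\dots,u^{(2n)}$ are almost surely continuous at $v$ if and only if the following hold at $v$, with $q^{(-1)}=0$:
\begin{enumerate}[(i)]
\item $g^{(r)}$ is $r$-matched for $0\le r\le2n-2$, and $q^{(r)}$ is $r$-matched for $0\le r\le 2n-4$;
\item $n\,g^{(2n-1)}+(n-1)\,g\,q^{(2n-3)}$ is $1$-matched;
\item $g^{(2n)}+g\,q^{(2n-2)}+2n\,g'q^{(2n-3)}$ is $0$-matched.
\end{enumerate}
\end{theorem}

For $n=1$, the conditions say that $g$ and $g''+gq$ are continuous and that $g'$ is $1$-matched. Thus $\kappa$ may jump at $v$. \citet[Proposition~3(iii)]{BRS} treat $n=1$ with $\kappa$, $\tau$ and $\tau''$ continuous. Their converse uses a non-degeneracy property that they verify for integer $\alpha$ and constant $\kappa$, and Lemma~\ref{lem:jets} proves it in general.

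\section{The numerical approximation method}\label{sec:num}

\subsection{Main idea}

Rough coefficients limit the classical smoothness of the field, and this restricts what piecewise polynomials can achieve. They do not limit its smoothness in the scale $\dot H^r$, which is defined by $L$ itself. We therefore replace polynomials of degree $2k-1$ by local solutions of $L^kf=0$, where from now on
\[
k=\lceil\alpha\rceil .
\]
The rest of the construction follows \citet{BRS}: a Galerkin discretization, and then a rational approximation of the covariance operator.

\subsection{Finite element approximation}

A mesh is a finite set of nodes that contains all vertices and an interior point of each loop. It divides $\Gamma$ into $M$ cells, and $h\le|\Gamma|$ is the largest cell length. Cells may be arbitrarily small. On a cell $I$, write $\mathcal Lf=\kappa^2f-f''$, and define
\[
U_I^0=\{0\},\qquad U_I^j=\{f\in H^2(I):\mathcal Lf\in U_I^{j-1}\}.
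\]
Then $\dim U^j_I=2j$. If $\kappa$ is constant on $I$, this space is spanned by $x^ie^{\pm\kappa x}$, $0\le i<j$. Let $U^j$ be the space of continuous functions on $\Gamma$ that belong to $U^j_I$ on every cell.

\begin{proposition}\label{prp:basis}
Under Assumption~\ref{ass}, there is a space $V_h$ with $U^k\subset V_h\subset H^1(\Gamma)$ that has an $L_2(\Gamma)$-orthonormal basis $\psi_1,\dots,\psi_{N_h}$ of the following form. Each cell supports $2k-1$ basis functions, and each node has one further basis function, supported on the cells that meet there. In particular, $M\le N_h\le2kM+1$.
\end{proposition}

Define $L_h:V_h\to V_h$ by $(L_hf,g)=\hh(f,g)$ for $f,g\in V_h$. Its orthonormal eigenpairs are denoted by $(\lambda_{j,h},e_{j,h})$, and they satisfy $\lambda_{j,h}\ge\kappa_0^2$.

\subsection{Handling the fractional power}

If $\alpha\in\mathbb N$, put $r_m(\lambda)=\lambda^{-\alpha}$ and $\eta_m=0$. Otherwise, we use the following known fact. There is a constant $C_\alpha$ such that, for each $m\ge1$, there are points $a_1,\dots,a_m\in(0,1)$ with
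\begin{equation}\label{eq:ganelius}
\max_{0\le x\le1}x^\alpha\prod_{j=1}^m\Bigl|\frac{x-a_j}{x+a_j}\Bigr|\le C_\alpha e^{-\pi\sqrt{\alpha m}}.
\end{equation}
This goes back to \citet{Gan} and \citet{JH}. Explicit points and a proof for all positive exponents are given by \citet[Theorem~4.2]{TOS}. For any finite set of values of $m$, arbitrary points will do, since the left side is at most one.

Let $\theta=\{\alpha\}$, $b_j=\kappa_0/a_j$ and $\omega(t)=\prod_j(t+b_j^2)$. The measure
\[
d\mu(t)=\frac{\sin\pi\theta}{\pi}\,t^{-\theta}\omega(t)^{-2}\,dt,\qquad t>0,
\]
has finite moments up to order $2m-1$. Let $t_i>0$ and $\rho_i>0$ be the nodes and weights of its $m$-point Gauss rule, and set
\[
c_i=\rho_i\,\omega(t_i)^2,\qquad r_m(\lambda)=\lambda^{1-k}\sum_{i=1}^m\frac{c_i}{\lambda+t_i},\qquad\eta_m=\kappa_0^{-1}e^{-\pi\sqrt{m/\alpha}} .
\]
In both cases, the approximate covariance function is
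\begin{equation}\label{eq:approx}
\varrho^\alpha_{h,m}(x,y)=\frac1{\tau(x)\tau(y)}\sum_{j=1}^{N_h}r_m(\lambda_{j,h})e_{j,h}(x)e_{j,h}(y).
\end{equation}

\subsection{Convergence rates}

\begin{theorem}\label{thm:rate}
Let Assumption~\ref{ass} hold and suppose that $\eta_m\le|\Gamma|$. For every mesh, and every finite-dimensional space $V_h$ with $U^k\subset V_h\subset H^1(\Gamma)$,
\begin{align}
\|\varrho^\alpha-\varrho^\alpha_{h,m}\|_{\LL}&\le C_\alpha\tau_0^{-2}|\Gamma|^{1/2}\bigl(h^{2\alpha-1/2}+\eta_m^{2\alpha-1/2}\bigr),\label{eq:L2}\\
\sup_{x,y\in\Gamma}|\varrho^\alpha(x,y)-\varrho^\alpha_{h,m}(x,y)|&\le C_\alpha\tau_0^{-2}\bigl(h^{2\alpha-1}+\eta_m^{2\alpha-1}\bigr),\label{eq:sup}
\end{align}
where $C_\alpha$ depends only on $\alpha$.
\end{theorem}

If $m\ge\alpha\pi^{-2}\log^2(\kappa_0h)$, then $\eta_m\le h\le|\Gamma|$, which gives the bounds stated in the introduction. Unlike the calibration required by \eqref{eq:old}, this choice has no factor $1/\{\alpha\}$. Moreover, $\eta_m^{2\alpha-1/2}\le h^{2\alpha-1/2}+h^{-1/2}\eta_m^{2\alpha}$, so \eqref{eq:L2} is never of larger order than \eqref{eq:old}. For $\alpha=3$, for example, the rate is $11/2$ instead of $2-\varepsilon$.

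The kernel \eqref{eq:approx} has rank $N_h$. The next result compares it with all kernels of that rank.

\begin{proposition}\label{prp:optimal}
Let Assumption~\ref{ass} hold, and let $n\ge\max\{|\mathcal E|,\kappa_1|\Gamma|\}$ be an integer.
\begin{enumerate}[(i)]
\item Every kernel $\tilde\varrho$ of rank at most $n$ satisfies
\[
\|\varrho^\alpha-\tilde\varrho\|_{\LL}\ge90^{-\alpha}\tau_1^{-2}|\Gamma|^{2\alpha}n^{1/2-2\alpha}.
\]
\item Divide each edge into $\max\{2,\lceil n\ell_e/|\Gamma|\rceil\}$ equal cells, take $V_h$ from Proposition~\ref{prp:basis}, and choose $m$ with $\eta_m\le|\Gamma|/n$. Then $n\le N_h\le7kn$ and
\[
\|\varrho^\alpha-\varrho^\alpha_{h,m}\|_{\LL}\le C_\alpha\Bigl(\frac{\tau_1}{\tau_0}\Bigr)^2\inf_{\operatorname{rank}\tilde\varrho\le N_h}\|\varrho^\alpha-\tilde\varrho\|_{\LL}.
\]
\end{enumerate}
\end{proposition}

One may ask whether polynomials of higher degree would serve equally well. In the worst case over the coefficients, they do not.

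\begin{proposition}\label{prp:fixed}
Fix $\Gamma$, $\alpha>1/2$ and an integer $r\ge0$, and let $\tau=1$. There is $c>0$ with the following property. For every subspace $W\subset L_2(\Gamma)$ of dimension $N\ge1$, there is a smooth $\kappa$, equal to one near the vertices and with $|(\kappa^2-1)^{(i)}|\le1/2$ for $0\le i\le r$, such that
\[
\inf_{\tilde\varrho\in W\otimes W}\|\varrho^\alpha-\tilde\varrho\|_{\LL}\ge cN^{-r-2}.
\]
\end{proposition}

The assumptions behind \eqref{eq:old} control $r=\max\{0,\lceil\alpha\rceil-2\}$ derivatives of $\kappa$. Uniformly over such coefficients, fixed spaces therefore have rate at most $\max\{2,\lceil\alpha\rceil\}$. This is smaller than $2\alpha-1/2$ for every $\alpha>5/4$.

\subsection{Using the approximation for inference}

In the basis of Proposition~\ref{prp:basis}, the mass matrix is the identity and $L_h$ has the matrix $\mathbf L_{ij}=\hh(\psi_i,\psi_j)$. For $\alpha\notin\mathbb N$, \eqref{eq:approx} is thus exactly the covariance function of
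\[
u_{h,m}=\frac1\tau\sum_{i=1}^m\sum_{j=1}^{N_h}x_{ij}\psi_j,\qquad\mathbf x_i\sim N(\mathbf 0,\mathbf Q_i^{-1}),\qquad\mathbf Q_i=c_i^{-1}\mathbf L^{k-1}(\mathbf L+t_i\mathbf I),
\]
with independent $\mathbf x_1,\dots,\mathbf x_m$. For $\alpha\in\mathbb N$ there is a single term, with precision matrix $\mathbf L^\alpha$. The number of non-zero entries in a row of $\mathbf Q_i$ is bounded in terms of $\alpha$ and the largest vertex degree. Given observations $y_l\sim N(u_{h,m}(s_l),\sigma_\epsilon^2)$, the likelihood and kriging formulas of \citet[Section~3.5]{BRS} apply with $\mathbf A_{lj}=\psi_j(s_l)/\tau(s_l)$. No mass lumping is involved, so Theorem~\ref{thm:rate} concerns the sparse model itself.

\section{Conclusion}\label{sec:conc}

Adapting the finite element space to $\kappa$ removes the saturation in \eqref{eq:old}, the loss $\varepsilon$, the smoothness assumption on $\kappa$, and the dependence on the shape of the graph.

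The results have some limits. The basis must be recomputed, cell by cell, when $\kappa$ changes. We have not analyzed inexact local solves or the conditioning of $\mathbf L$, and we report no numerical experiments. Optimality refers to the $L_2$ error and the rank $N_h$, whereas the latent vector has $mN_h$ entries when $\alpha\notin\mathbb N$. Finally, necessity in Theorem~\ref{thm:edge} is not claimed at vertices of degree one, and integer values of $\gamma$ are not treated.

\appendix
\numberwithin{equation}{section}

\section{Spectral estimates}

For a kernel $D$ and $p\in\{2,\infty\}$, write $\|D\|_{(p)}=\sup_x\|D(x,\cdot)\|_{L_p(\Gamma)}$, with the pointwise supremum if $p=\infty$.

\begin{lemma}\label{lem:weyl}
Let $(\mu_j,f_j)$ be the orthonormal eigenpairs of $L$, or those of $L_h$ for any finite-dimensional $V_h\subset H^1(\Gamma)$. For $x\in\Gamma$, $\Lambda>0$, $\beta>1/2$ and $0<\delta\le|\Gamma|$,
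\begin{equation}\label{eq:weyl}
\sum_{\mu_j\le\Lambda}f_j(x)^2\le\frac1{|\Gamma|}+2\Lambda^{1/2},\qquad
\sum_j\frac{f_j(x)^2}{(\mu_j+\delta^{-2})^{\beta}}\le C_\beta\delta^{2\beta-1}.
\end{equation}
If $|\phi(\lambda)|\le(\lambda+\delta^{-2})^{-\beta}$ for $\lambda\ge\kappa_0^2$, then $D(x,y)=\sum_j\phi(\mu_j)f_j(x)f_j(y)$ satisfies $\|D\|_{(p)}\le C_\beta\delta^{2\beta-1+1/p}$. The constants depend only on $\beta$.
\end{lemma}

\begin{proof}
For $f\in H^1(\Gamma)$, choose $y$ with $f(y)^2\le\|f\|^2/|\Gamma|$. Integrating $(f^2)'$ along a simple path from $y$ to $x$ gives
\[
f(x)^2\le\|f\|^2/|\Gamma|+2\|f\|\,\|f'\|.
\]
Apply this to $f=\sum_{\mu_j\le\Lambda}f_j(x)f_j$. Then $f(x)=\|f\|^2$ is the first sum in \eqref{eq:weyl}, and $\|f'\|^2\le\hh(f,f)\le\Lambda\|f\|^2$. This proves the first bound.

By that bound, the terms of the second sum with $4^n\le1+\delta^2\mu_j<4^{n+1}$ contribute at most $\delta^{2\beta-1}4^{-n\beta}(1+2^{n+2})$. This is summable over $n\ge0$.

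For $p=\infty$, the last claim follows by Cauchy--Schwarz. For $p=2$, use $\|D(x,\cdot)\|^2=\sum_j\phi(\mu_j)^2f_j(x)^2$ and \eqref{eq:weyl} with $2\beta$ in place of $\beta$.
\end{proof}

In particular, for $\beta>1/2$, the series defining $w_\beta(x)$ converges in mean square at every $x$, and $\sum_j\lambda_j^{-\beta}<\infty$.

\begin{lemma}\label{lem:ground}
An eigenfunction for $\lambda_1$ has no zeros. Hence $\lambda_1$ is simple, and we may take $e_1>0$.
\end{lemma}

\begin{proof}
This is the standard argument. If $f$ is such an eigenfunction, then $|f|$ minimizes the Rayleigh quotient and is also an eigenfunction. At a zero of $|f|$, the outward derivatives are non-negative and sum to zero, so they all vanish. Uniqueness for the initial value problem and connectedness then give $f=0$. Two functions of constant sign cannot be orthogonal, so $\lambda_1$ is simple.
\end{proof}

\section{Proofs of the regularity results}

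Constants in this appendix may depend on $\Gamma$, $J$ and the model parameters. We use two standard facts about centered Gaussian variables \citep[Chapter~3]{LT}.

First, an almost surely finite supremum of countably many absolute values of jointly Gaussian variables has a finite second moment (Fernique). Thus a Gaussian process $X\in C^\gamma(J)$ satisfies $\E\|X\|_{C^\gamma(J)}^2<\infty$. Differentiating under the expectation shows that $\E X^2$ and $\E(\xi X)$, for square-integrable $\xi$, belong to $C^\gamma(J)$.

Second, if $Y_1,\dots,Y_n$ are jointly Gaussian and $\E(Y_i-Y_{i'})^2\ge\epsilon^2$ for $i\ne i'$, then $\E\max_iY_i\ge c\,\epsilon\sqrt{\log n}$ for an absolute constant $c>0$ (Sudakov).

If $\beta>5/2$, then $\E\|w_\beta\|_2^2=\sum_j\lambda_j^{2-\beta}<\infty$. So, almost surely, $w_\beta\in D(L)$ and
\begin{equation}\label{eq:ode}
w_\beta''=\kappa^2w_\beta-w_{\beta-2}.
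\end{equation}

\begin{lemma}\label{lem:w}
Let $\gamma>0$ be a non-integer and $\beta>\gamma+1/2$. If $\gamma<2$ or $\kappa\in C^{\gamma-2}(J)$, then $w_\beta\in C^\gamma(J)$.
\end{lemma}

\begin{proof}
Let $\Lambda\ge1$, and let $f$ be in the span of the $e_j$ with $\lambda_j\le\Lambda$. By \eqref{eq:weyl}, $\|f\|_\infty\le C\Lambda^{1/4}\|f\|$. Applying this also to $Lf$ gives $\|f''\|_\infty\le C\Lambda^{5/4}\|f\|$, and interpolation on each edge gives $\|f'\|_\infty\le C\Lambda^{3/4}\|f\|$. By duality, for $i\in\{0,1\}$ and $x,y\in J$,
\[
\sum_{\lambda_j\le\Lambda}e_j^{(i)}(x)^2\le C\Lambda^{i+1/2},\qquad
\sum_{\lambda_j\le\Lambda}|e_j^{(i)}(x)-e_j^{(i)}(y)|^2\le C\Lambda^{i+1/2}\min\{1,\Lambda|x-y|^2\}.
\]
Suppose that $\gamma<2$. Take $i=\lfloor\gamma\rfloor$ and $\{\gamma\}<\gamma'<\min\{1,\beta-1/2-i\}$. Summing over dyadic $\Lambda$ shows that $X=\sum_j\lambda_j^{-\beta/2}\xi_je_j^{(i)}$ converges in mean square, uniformly on $J$, and that $\E|X(x)-X(y)|^2\le C|x-y|^{2\gamma'}$. Since $X$ is Gaussian, Kolmogorov's criterion gives $X\in C^{\{\gamma\}}(J)$. If $i=1$, termwise integration identifies $X$ with $w_\beta'$.

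For $\gamma>2$, induction gives $w_\beta,w_{\beta-2}\in C^{\gamma-2}(J)$, and the claim follows from \eqref{eq:ode}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:edge}]
\textbf{Step 1} (Sufficiency). We use the classical ground state substitution, and show that (a) and (c) imply $w/e_1\in C^\gamma(J)$. Then $u=(e_1/\tau)(w/e_1)\in C^\gamma(J)$ by (b).

Since $e_1''=(\kappa^2-\lambda_1)e_1$ is bounded, $e_1\in C^{\gamma'}(J)$ for all non-integer $\gamma'<2$. For $\gamma<2$, the claim thus follows from Lemma~\ref{lem:w}. Let $\gamma>2$. The same equation and (c) give $e_1\in C^{\gamma-1}(J)$, and Lemma~\ref{lem:w} gives $w,w_{\alpha-2}\in C^{\gamma-2}(J)$. By \eqref{eq:ode},
\[
\bigl(e_1^2(w/e_1)'\bigr)'=e_1w''-e_1''w=e_1(\lambda_1w-w_{\alpha-2})\in C^{\gamma-2}(J).
\]
Integrating and dividing by $e_1^2$ yields $(w/e_1)'\in C^{\gamma-1}(J)$.

\textbf{Step 2} (Necessity of (b) and (c)). Suppose that $u\in C^\gamma(J)$. Then $e_j/\tau=\lambda_j^{\alpha/2}\E(\xi_ju)\in C^\gamma(J)$ for all $j$. As $e_1/\tau$ is bounded away from zero, (b) holds, and $f_j=e_j/e_1\in C^\gamma(J)$.

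Let $\gamma>3$ and $x\in J$. Since $x$ is not a vertex of degree one, some $f\in D(L)$ has $f(x)=0$ and $f'(x)\ne0$. So the functional $f\mapsto e_1(x)f'(x)-e_1'(x)f(x)$, which is continuous on $\dot H^2$, does not vanish on all eigenfunctions. Hence, for some $j$, the Wronskian $W_j=e_1e_j'-e_1'e_j=e_1^2f_j'$ is non-zero near $x$. There $W_j'=(\lambda_1-\lambda_j)e_1^2f_j$, so
\[
(\log|W_j|)'=(\lambda_1-\lambda_j)f_j/f_j'\in C^{\gamma-1}.
\]
Thus $W_j\in C^\gamma$ and $e_1^2=W_j/f_j'\in C^{\gamma-1}$ near $x$. By compactness, $e_1\in C^{\gamma-1}(J)$. Now (c) follows from $\kappa^2=\lambda_1+e_1''/e_1$.

\textbf{Step 3} (Necessity of (a)). Let $N=\lceil\gamma\rceil$, let $n$ be large, and put $\delta=|J|/((N+3)n)$. Split $J$ into $n$ consecutive blocks, each made of $N+3$ intervals of length $\delta$. Let $I_i$ be the second interval of the $i$th block.

The span of the first $2k+1$ Dirichlet eigenfunctions of $\mathcal L$ on $I_i$ is invariant under $\mathcal L$. By counting dimensions, it contains a function $\varphi_i$ with $\|\varphi_i\|=1$ such that $(\mathcal L^j\varphi_i)'$ vanishes at both ends of $I_i$ for $0\le j<k$. Extended by zero, $\varphi_i$ belongs to $\dot H^{2k}$, and
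\[
\|\varphi_i\|_{2k}\le\bigl(\kappa_1^2+(2k+1)^2\pi^2\delta^{-2}\bigr)^k.
\]
H\"older's inequality in the eigenbasis of $L$ gives $\|\varphi_i\|_\alpha\le C\delta^{-\alpha}$.

Choose $x_i\in I_i$ with $|\varphi_i(x_i)|\ge\delta^{-1/2}$, and set $Y_i=\sum_{j=0}^N(-1)^j\binom Nju(x_i+j\delta)$. The variable $Z_i=\mathcal W(L^{\alpha/2}\varphi_i)$ has standard deviation $\|\varphi_i\|_\alpha$ and satisfies $\E(Z_iu(x))=\varphi_i(x)/\tau(x)$. Hence $\E(Z_i(Y_i-Y_{i'}))=\varphi_i(x_i)/\tau(x_i)$ for $i'\ne i$. By Cauchy--Schwarz, $\E(Y_i-Y_{i'})^2\ge c\,\delta^{2\alpha-1}$.

On the other hand, $|Y_i|\le C\delta^\gamma\|u\|_{C^\gamma(J)}$, because $Y_i$ is a difference of order $N>\gamma$. The inequalities of Sudakov and Fernique give $\delta^{\alpha-1/2}\sqrt{\log n}\le C\delta^\gamma$. Letting $n\to\infty$ proves (a).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:var}]
If $\tau$ is constant, (b) says that $e_1\in C^\gamma(J)$. This always holds for $\gamma<2$. For $\gamma>2$, the equation $e_1''=(\kappa^2-\lambda_1)e_1$ shows that it is equivalent to $\kappa\in C^{\gamma-2}(J)$, which implies (c).

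In case (ii), $\tau$ satisfies Assumption~\ref{ass}, since $\lambda_1^{-\alpha}e_1^2\le\E w^2\le C$. If (c) holds, Step~1 gives $w/e_1\in C^\gamma(J)$. So $\E(w/e_1)^2$ belongs to $C^\gamma(J)$, and it is at least $\lambda_1^{-\alpha}$. Its square root is proportional to $\tau/e_1$, so (b) holds automatically.
\end{proof}

For Theorem~\ref{thm:vertex}, put $z_{2j}=(-1)^jw_{\alpha-2j}$ for $0\le j\le n$. For $j<n$, let $z_{2j+1}=z_{2j}'$, and let $z_{2j+1,i}$ be its value at $v$ on the $i$th edge end. The functions $z_{2j}$ are continuous on $\Gamma$, and they belong to $D(L)$ for $j<n$.

\begin{lemma}\label{lem:jets}
Let Assumption~\ref{ass} hold and $\alpha>2n+1/2$. Every almost sure linear relation between the variables $z_{2j}(v)$ and $z_{2j+1,i}$ is a combination of the relations $\sum_iz_{2j+1,i}=0$, $0\le j<n$.
\end{lemma}

\begin{proof}
Write the relation as $\sum_{j=0}^n\zeta_j(w_{\alpha-2j})=0$. Here each $\zeta_j$ is a combination of the value and the outward first derivatives at $v$, and $\zeta_n$ involves no derivatives. Multiplying by $\xi_l$ and taking expectations gives $\sum_j\lambda_l^j\zeta_j(e_l)=0$ for every $l$.

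Suppose that some $\zeta_j$ is non-zero on $D(L)$, and let $j_0$ be the largest such index. Then
\[
\zeta_{j_0}(f)=-\sum_{j<j_0}\zeta_j(L^{j-j_0}f)
\]
for every eigenfunction $f$, and by continuity for every $f\in D(L)$. The right side is continuous in the $L_2$ norm. The left side vanishes on the $L_2$-dense set of $f\in D(L)$ that are zero near $v$. So $\zeta_{j_0}=0$ on $D(L)$, a contradiction.

Thus each $\zeta_j$ vanishes on $D(L)$. Functions in $D(L)$ attain any value at $v$ and any outward derivatives with sum zero, so $\zeta_j$ is a multiple of the sum of the outward derivatives.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vertex}]
\textbf{Step 1} (Expansion of the derivatives). By \eqref{eq:ode}, for $p<2n$ we have $z_p'=z_{p+1}$ if $p$ is even, and $z_p'=qz_{p-1}+z_{p+1}$ if $p$ is odd. Repeated differentiation gives $w^{(N)}=\sum_{p\le N}B_{p,N-p}z_p$ for $N\le2n$, where $B_{p,0}=1$, $B_{p,1}=0$, $B_{-1,r}=0$ and
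\[
B_{p,r}=B_{p,r-1}'+B_{p-1,r}+1_{p\text{ even}}\,q\,B_{p+1,r-2},\qquad r\ge2.
\]
Give $q^{(j)}$ the weight $j+2$ and $g^{(j)}$ the weight $j$. Then $B_{p,r}$ is a universal polynomial, homogeneous of weight $r$. For $r\ge2$, let $b_{p,r}q^{(r-2)}$ be its linear term. The recursion gives $b_{p,2}=\lfloor p/2\rfloor+1$, and $b_{p,r}=b_{p,r-1}+b_{p-1,r}$ for $r\ge3$. Hence
\[
b_{0,r}=1,\qquad b_{1,r}=r-1,\qquad b_{2,r}=\tbinom r2+1,\qquad b_{3,r}=\tbinom{r+1}3+r-1 .
\]
Set $b_{p,r}=0$ for $r\le1$. Leibniz' rule gives $u^{(N)}=\sum_{p\le N}A_{p,N-p}z_p$, where
\begin{equation}\label{eq:A}
A_{p,r}=\tbinom{p+r}{r}g^{(r)}+b_{p,r}\,g\,q^{(r-2)}+(p+r)\,b_{p,r-1}\,g'q^{(r-3)}+R_{p,r}.
\end{equation}
The polynomial $R_{p,r}$ is homogeneous of weight $r$ and involves only variables of weight at most $r-2$.

\textbf{Step 2} (Reduction to the coefficients). Let $N$ be even. The difference between the values of $u^{(N)}$ at $v$ on two edge ends $i\ne i'$ is
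\[
\sum_{p\text{ even}}(A^i_{p,N-p}-A^{i'}_{p,N-p})z_p(v)+\sum_{p\text{ odd}}(A^i_{p,N-p}z_{p,i}-A^{i'}_{p,N-p}z_{p,i'}).
\]
By Lemma~\ref{lem:jets}, it vanishes almost surely if and only if each coefficient in the first sum is zero and each term of the second is a multiple of $\sum_lz_{p,l}$. The latter means $A^i=-A^{i'}$ if $d=2$, and $A^i=A^{i'}=0$ if $d\ge3$. So $u,u'',\dots,u^{(2n)}$ are continuous at $v$ exactly when
\begin{equation}\label{eq:matched}
A_{p,r}\text{ is $r$-matched whenever $p+r\le2n$ is even.}
\end{equation}

\textbf{Step 3} (Solving the conditions). The $r$-matched tuples form a vector space, and the product of an $r$-matched and an $r'$-matched tuple is $(r+r')$-matched. Hence (i) implies \eqref{eq:matched} for $r\le2n-2$.

We prove the converse by induction on $r\le2n-2$. For $r\le1$, $A_{p,r}$ is a positive multiple of $g^{(r)}$. For $r\ge2$, the last two terms of \eqref{eq:A} are $r$-matched by the induction hypothesis. Condition \eqref{eq:matched} applies to $p=0,2$ if $r$ is even, and to $p=1,3$ if $r$ is odd. The ratios $b_{p,r}/\binom{p+r}r$ for these two values of $p$ are
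\[
1\ \text{ and }\ \frac{r^2-r+2}{r^2+3r+2},\qquad\text{or}\qquad\frac{r-1}{r+1}\ \text{ and }\ \frac{r-1}{r+1}\cdot\frac{r^2+r+6}{r^2+5r+6},
\]
respectively. They differ in both cases, so $g^{(r)}$ and $gq^{(r-2)}$ are separately $r$-matched. As $g$ is continuous and positive, so is $q^{(r-2)}$.

Only $(p,r)=(1,2n-1)$ and $(p,r)=(0,2n)$ remain. Given (i), \eqref{eq:A} shows that these two conditions are (ii) and (iii).
\end{proof}

\section{Finite element details and proof of Theorem~\ref{thm:rate}}

Constants in this appendix depend only on $\alpha$.

\begin{proof}[Proof of Proposition~\ref{prp:basis}]
We adapt the idea of \citet{DGH}. Fix a cell $I$ and let $B=U_I^k\cap H^1_0(I)$. The Dirichlet problem for $\mathcal L$ is uniquely solvable, so $\dim B=2k-2$, and there are $p_0,p_1\in U^k_I$ that are $L_2$-orthogonal to $B$ and have boundary values $(1,0)$ and $(0,1)$. We claim that some $z\in H_0^1(I)$ satisfies
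\begin{equation}\label{eq:z}
z\perp B,\qquad\|z\|=1,\qquad(p_0,z)(p_1,z)=(p_0,p_1).
\end{equation}
Put $\hat p_i=p_i/\|p_i\|$ and $c=(\hat p_0,\hat p_1)\in(-1,1)$. At $z=\hat p_0\pm\hat p_1\in B^\perp$, the quotient $\Phi(z)=(\hat p_0,z)(\hat p_1,z)/\|z\|^2$ equals $(c\pm1)/2$. These values lie strictly on either side of $c$. Since $B\subset H^1_0(I)$, the space $H_0^1(I)\cap B^\perp$ is dense in $B^\perp$. So it contains $z_-,z_+$ with $\Phi(z_-)<c<\Phi(z_+)$, and these are linearly independent. At some point of the segment between them we have $\Phi=c$, and normalizing gives \eqref{eq:z}.

The functions $\tilde p_i=p_i-(p_i,z)z$ have the same boundary values as $p_i$. They are orthogonal to $B\oplus\mathbb Rz$, and by \eqref{eq:z} to each other. Let $V_h$ be the span of $U^k$ and the functions $z$ of all cells, extended by zero. On each cell, take an orthonormal basis of $B\oplus\mathbb Rz$. For each node, glue together the functions $\tilde p_i$ that equal one there, and normalize. Together these form the required basis. A connected mesh has at most $M+1$ nodes, which gives the bound on $N_h$.
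\end{proof}

Let $H_0$ be the subspace of functions in $H^1(\Gamma)$ that vanish at all nodes. The Poincar\'e inequality on each cell gives
\begin{equation}\label{eq:poincare}
\|b\|\le h\|b\|_1,\qquad b\in H_0.
\end{equation}

\begin{lemma}\label{lem:approx}
For every integer $r\ge1$ and $f\in\dot H^r$, there is $f_h\in U^{\lceil r/2\rceil}$ such that $f-f_h\in H_0$ and $\|f-f_h\|_1\le h^{r-1}\|f\|_r$.
\end{lemma}

\begin{proof}
The $\hh$-orthogonal complement of $H_0$ is $U^1$, which proves the case $r=1$. For $g\in L_2(\Gamma)$, define $Gg\in H_0$ by $\hh(Gg,b)=(g,b)$ for all $b\in H_0$. By \eqref{eq:poincare}, $\|Gg\|_1\le h\|g\|$. On each cell $\mathcal LGg=g$, so $GU^j\subset U^{j+1}$.

If $f\in\dot H^2$, then $f-GLf$ is $\hh$-orthogonal to $H_0$ and hence lies in $U^1$. This proves the case $r=2$.

Let $r\ge3$. By induction and \eqref{eq:poincare}, we can write $Lf=g_h+b$ with $g_h\in U^{\lceil r/2\rceil-1}$ and $\|b\|\le h^{r-2}\|f\|_r$. Put $f_h=(f-GLf)+Gg_h$. Then $f-f_h=Gb\in H_0$ and $\|Gb\|_1\le h^{r-1}\|f\|_r$.
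\end{proof}

The next lemma is the key estimate. For a bounded linear functional $\zeta$ on $H^1(\Gamma)$, put
\[
|\zeta|_h^2=\sum_j\frac{\zeta(e_j)^2}{\lambda_j+h^{-2}}.
\]

\begin{lemma}\label{lem:resolvent}
Let $V_h$ be as in Theorem~\ref{thm:rate} and $0\le t\le h^{-2}$. For bounded linear functionals $\zeta,\tilde\zeta$ on $H^1(\Gamma)$,
\[
\biggl|\sum_j\frac{\zeta(e_j)\tilde\zeta(e_j)}{(\lambda_j+t)^k}-\sum_j\frac{\zeta(e_{j,h})\tilde\zeta(e_{j,h})}{(\lambda_{j,h}+t)^k}\biggr|\le16\cdot3^k\,h^{2k-2}\,|\zeta|_h\,|\tilde\zeta|_h .
\]
\end{lemma}

\begin{proof}
Let $H$ be $H^1(\Gamma)$ with the inner product $\langle f,g\rangle=\hh(f,g)+t(f,g)$. The operator $S=(L+t)^{-1}$ is bounded and self-adjoint on $H$, since $\langle Sf,g\rangle=(f,g)$. Let $R$ be the orthogonal projection of $H$ onto $V_h$, and let $F=\mathrm{Id}-R$. Let $z,\tilde z\in H$ represent $\zeta,\tilde\zeta$. Then
\[
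z=\sum_j\frac{\zeta(e_j)}{\lambda_j+t}e_j,\qquad Rz=\sum_j\frac{\zeta(e_{j,h})}{\lambda_{j,h}+t}e_{j,h},\qquad RSe_{j,h}=\frac{e_{j,h}}{\lambda_{j,h}+t}.
\]
So the difference to be estimated is $\langle(S^{k-1}-(RS)^{k-1}R)z,\tilde z\rangle$.

By \eqref{eq:poincare}, $\|b\|_H\le\sqrt2\|b\|_1$ for $b\in H_0$. Since $U^k\subset V_h$, Lemma~\ref{lem:approx} gives
\begin{equation}\label{eq:F}
\|Ff\|_H\le\sqrt2\,h^{r-1}\|f\|_r,\qquad r=1,\dots,2k.
\end{equation}
Let $0\le i\le k-1$. As $\|S^if\|_{2i+1}\le\|f\|_1\le\|f\|_H$, we obtain
\begin{equation}\label{eq:FS}
\|FS^i\|_{H\to H}\le\sqrt2\,h^{2i}.
\end{equation}
Next, split $z=z_-+z_+$, where $z_-$ contains the terms with $\lambda_j\le h^{-2}$. Then
\begin{align*}
\|S^iz_-\|_{2i+2}^2&\le\sum_{\lambda_j\le h^{-2}}\zeta(e_j)^2\le2h^{-2}|\zeta|_h^2,\\
\|S^iz_+\|_{2i+1}^2&\le\sum_{\lambda_j>h^{-2}}\zeta(e_j)^2/\lambda_j\le2|\zeta|_h^2 .
\end{align*}
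Applying \eqref{eq:F} with $r=2i+2$ and with $r=2i+1$ yields
\begin{equation}\label{eq:FSz}
\|FS^iz\|_H\le4h^{2i}|\zeta|_h,
\end{equation}
and likewise for $\tilde z$.

Now substitute $R=\mathrm{Id}-F$ in each of the $k$ factors $R$ of $(RS)^{k-1}R$, and expand. The term without $F$ is $S^{k-1}$. For $1\le n\le k$, there are $\binom kn$ terms with $n$ factors $F$, each of the form
\[
\pm S^{i_0}FS^{i_1}\cdots FS^{i_n},\qquad i_0+\dots+i_n=k-1.
\]
Since $F=F^2=F^*$, such a term contributes
\[
\bigl|\langle(FS^{i_1})\cdots(FS^{i_{n-1}})\,FS^{i_n}z,\;FS^{i_0}\tilde z\rangle\bigr|\le16\cdot2^{(n-1)/2}h^{2k-2}|\zeta|_h|\tilde\zeta|_h,
\]
by \eqref{eq:FS} and \eqref{eq:FSz}. Summing over all terms completes the proof.
\end{proof}

\begin{lemma}\label{lem:rational}
For $\alpha\notin\mathbb N$ and $\lambda\ge\kappa_0^2$, we have $0\le\lambda^{-\alpha}-r_m(\lambda)\le C(\lambda+\eta_m^{-2})^{-\alpha}$.
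\end{lemma}

\begin{proof}
This is a standard estimate for Markov functions, and we include the argument. Let $\mathcal R(\phi)=\int\phi\,d\mu-\sum_i\rho_i\phi(t_i)$ be the error of the Gauss rule, and put $T=\mathcal R(1/(\cdot+\lambda))$. If $P$ is a real polynomial of degree at most $m$, then $(P(t)^2-P(-\lambda)^2)/(t+\lambda)$ is a polynomial of degree at most $2m-1$. Hence
\begin{equation}\label{eq:gauss}
\mathcal R\bigl(P^2/(\cdot+\lambda)\bigr)=P(-\lambda)^2\,T.
\end{equation}
Taking $P=\prod_i(t-t_i)$ shows that $T>0$. Taking $P=\omega$, and using $\int\omega(t)^2(t+\lambda)^{-1}d\mu(t)=\lambda^{-\theta}$, gives
\[
\lambda^{-\theta}-\sum_i\frac{c_i}{\lambda+t_i}=\omega(-\lambda)^2\,T\ge0.
\]
Finally, take the real polynomial of degree $m$ given by
\[
P(t)=\frac12\prod_j(b_j+\mathrm i\sqrt t)^2+\frac12\prod_j(b_j-\mathrm i\sqrt t)^2 .
\]
It satisfies $|P|\le\omega$ on $[0,\infty)$ and $P(-\lambda)\ge\frac12\prod_j(b_j+\sqrt\lambda)^2$. As the weights are positive, \eqref{eq:gauss} gives $P(-\lambda)^2T\le\lambda^{-\theta}$. With $x=\kappa_0/\sqrt\lambda\in(0,1]$, it follows from \eqref{eq:ganelius} that
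\[
\lambda^{-\alpha}-r_m(\lambda)\le4\lambda^{-\alpha}\prod_j\Bigl(\frac{b_j-\sqrt\lambda}{b_j+\sqrt\lambda}\Bigr)^2
=4\kappa_0^{-2\alpha}x^{2\alpha}\prod_j\Bigl(\frac{x-a_j}{x+a_j}\Bigr)^2\le C\eta_m^{2\alpha}.
\]
The difference is also at most $\lambda^{-\alpha}$, because $r_m>0$. To conclude, note that $\min\{\lambda^{-\alpha},\eta_m^{2\alpha}\}\le2^\alpha(\lambda+\eta_m^{-2})^{-\alpha}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
We have $1/\tau\le1/\tau_0$, and $\|D\|_{\LL}\le|\Gamma|^{1/2}\|D\|_{(2)}$ for any kernel $D$. So it suffices to take $\tau=1$ and prove
\[
\|\varrho^\alpha-\varrho^\alpha_{h,m}\|_{(p)}\le C\bigl(h^{2\alpha-1+1/p}+\eta_m^{2\alpha-1+1/p}\bigr),\qquad p\in\{2,\infty\}.
\]
Let $\varrho_h^\alpha(x,y)=\sum_j\lambda_{j,h}^{-\alpha}e_{j,h}(x)e_{j,h}(y)$. If $\alpha\in\mathbb N$, this equals $\varrho^\alpha_{h,m}$. Otherwise, Lemma~\ref{lem:rational} and Lemma~\ref{lem:weyl} with $\delta=\eta_m$ give
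\[
\|\varrho^\alpha_h-\varrho^\alpha_{h,m}\|_{(p)}\le C\eta_m^{2\alpha-1+1/p}.
\]

It remains to bound $\varrho^\alpha-\varrho^\alpha_h$. For $t\ge0$, put
\[
D_t(x,y)=\sum_j\frac{e_j(x)e_j(y)}{(\lambda_j+t)^k}-\sum_j\frac{e_{j,h}(x)e_{j,h}(y)}{(\lambda_{j,h}+t)^k}.
\]
We claim that
\begin{equation}\label{eq:Dt}
\|D_t\|_{(p)}\le C\min\{h,t^{-1/2}\}^{2k-1+1/p}.
\end{equation}
For $t\ge h^{-2}$, apply Lemma~\ref{lem:weyl} to each sum, with $\beta=k$ and $\delta=t^{-1/2}\le|\Gamma|$.

For $t\le h^{-2}$, we use Lemma~\ref{lem:resolvent}. A point evaluation $\zeta$ has $|\zeta|_h^2\le Ch$, by \eqref{eq:weyl} with $\beta=1$ and $\delta=h$. A functional $\tilde\zeta=(f,\cdot)$ with $f\in L_2(\Gamma)$ has $|\tilde\zeta|_h\le h\|f\|$. Two point evaluations give $|D_t(x,y)|\le Ch^{2k-1}$. One functional of each kind gives $|(D_t(x,\cdot),f)|\le Ch^{2k-1/2}\|f\|$. This proves \eqref{eq:Dt}.

If $\alpha\in\mathbb N$, then $\varrho^\alpha-\varrho^\alpha_h=D_0$ and we are done. Otherwise $\alpha<k$, and with the beta function $\mathrm B$,
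\[
\lambda^{-\alpha}=\frac1{\mathrm B(k-\alpha,\alpha)}\int_0^\infty\frac{t^{k-\alpha-1}}{(\lambda+t)^k}\,dt .
\]
The series for $\varrho^\alpha(x,y)$ converges absolutely, so we may integrate termwise. Minkowski's inequality and \eqref{eq:Dt} yield
\[
\|\varrho^\alpha-\varrho^\alpha_h\|_{(p)}\le C\int_0^\infty t^{k-\alpha-1}\min\{h,t^{-1/2}\}^{2k-1+1/p}\,dt=C'h^{2\alpha-1+1/p}.
\]
The integral converges at zero because $k>\alpha$, and at infinity because $\alpha>1/2$.
\end{proof}

\section{Proofs of Propositions~\ref{prp:optimal} and~\ref{prp:fixed}}

\begin{proof}[Proof of Proposition~\ref{prp:optimal}]
Consider the functions $\sin(i\pi x/\ell_e)$ on an edge $e$, extended by zero, with $1\le i\le3n\ell_e/|\Gamma|$. Over all edges, there are at least $3n-|\mathcal E|\ge2n$ of them. The min--max principle gives
\[
\lambda_{2n}\le9\pi^2n^2/|\Gamma|^2+\kappa_1^2\le90n^2/|\Gamma|^2 .
\]
Multiplying $\varrho^\alpha-\tilde\varrho$ by $\tau(x)\tau(y)$ increases its norm by at most the factor $\tau_1^2$. The result is the kernel of $L^{-\alpha}$ minus a kernel of rank at most $n$. By the Schmidt--Eckart--Young theorem, its norm is at least $(\sum_{j>n}\lambda_j^{-2\alpha})^{1/2}\ge n^{1/2}\lambda_{2n}^{-\alpha}$. This proves (i).

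The mesh in (ii) has $h\le|\Gamma|/n$ and $n\le M\le n+2|\mathcal E|\le3n$, so $n\le N_h\le7kn$. By \eqref{eq:L2}, the error is at most $C_\alpha\tau_0^{-2}|\Gamma|^{2\alpha}N_h^{1/2-2\alpha}$. Now apply (i) with $N_h$ in place of $n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:fixed}]
Fix a non-zero $\chi\in C_c^\infty(0,1)$. Divide one edge into $2N$ equal intervals, and let $\chi_1,\dots,\chi_{2N}$ be the copies of $\chi$ carried to these intervals by affine changes of variable. They are orthogonal, and $\|\chi_i\|^2=c_0/N$ with $c_0>0$ independent of $N$. For signs $\epsilon_i\in\{-1,1\}$, put
\[
f=1+aN^{-r-2}\sum_i\epsilon_i\chi_i,\qquad\kappa^2=1+f''/f .
\]
The derivatives of $f-1$ of orders $0,\dots,r+2$ are bounded by $Ca$, uniformly in $N$ and the signs. So for a small fixed $a>0$, we have $1/2\le f\le2$, and $\kappa$ has the stated properties. Moreover, $f\in D(L)$ and $Lf=f$, so $L^{-\alpha}f=f$.

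Let $P$ be the orthogonal projection onto $W$. A kernel $\tilde\varrho\in W\otimes W$ maps $f$ into $W$, and therefore
\[
\|f-Pf\|\le\|\varrho^\alpha-\tilde\varrho\|_{\LL}\|f\|\le2|\Gamma|^{1/2}\|\varrho^\alpha-\tilde\varrho\|_{\LL}.
\]
Since $P$ has rank $N$, we have $\sum_i\|P\chi_i\|^2\le c_0$, and hence $\sum_i\|\chi_i-P\chi_i\|^2\ge c_0$. The average of $\|f-Pf\|^2$ over all choices of signs is thus at least $c_0a^2N^{-2r-4}$. Some choice attains this value or more, which proves the claim.
\end{proof}

\end{document}
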